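# The Limits of Quality Rankings in Trial-Offer Markets with Sublinear Popularity Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the long-run efficiency of trial-offer markets in which $n$ products must be assigned to $n$ positions and the popularity signal is the purchase count raised to a power $r\in(0,1)$. Maldonado et al. proved that the quality ranking makes these markets predictable, and observed in simulations that it dominates the popularity ranking. We determine how far the quality ranking can be improved, in the worst case over qualities and visibilities.

Let $N=\min\{n^{1-r},\kappa^r\}$, where $\kappa$ bounds the ratio of any two qualities. Compared with the best static ranking, the quality ranking loses a factor $\Theta(N)$. Among rules that choose a static ranking knowing the order of the qualities but not their values, the best deterministic rule loses $\Theta(\sqrt N)$ and the best randomised rule loses $\Theta(1+\log N)$. For unrestricted qualities, we find the first loss exactly and the second with its leading constant. We also construct markets in which, with high probability, the popularity ranking outsells the quality ranking by a factor polynomial in $n$, even with i.i.d. initial appeals. Finally, the largest gain of dynamic over static rankings is $\Theta(n^{r(1-r)/(1-r+r^2)})$.

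**Keywords.** Social influence, popularity signals, ranking policies, ordinal information, lower bounds, birth processes.

## 1 Introduction

In a Trial-Offer (T-O) market, a customer samples a product and then decides whether to buy it. What she samples depends on where the products are displayed and on how often they have been bought. The MusicLab experiment [14] showed that this feedback can make a market unpredictable when the products are ordered by popularity.

A natural remedy is the *quality ranking*, which gives better products more visible positions. Under a linear social signal it is asymptotically optimal, but it creates a monopoly [15]. Maldonado, Van Hentenryck, Berbeglia and Berbeglia [12] showed that a signal with exponent $r\in(0,1)$ removes the monopoly and preserves predictability. The quality ranking outperformed the popularity ranking in all their simulations. They also found a three-product market in which another static ranking is better by a factor of $1.14$.

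This paper asks how much the quality ranking can lose, and how much of that loss can be avoided. The quality ranking is attractive partly because it needs only the order of the qualities, so we compare it with all *ordinal* rules for choosing a static ranking. Losses are measured in long-run purchases per customer, against the best static ranking, in the worst case over qualities and visibilities. The contributions, for $0<r<1$, are the following.

1. Suppose that qualities differ by a factor of at most $\kappa$, and let $N=\min\{n^{1-r},\kappa^r\}$. *The quality ranking, the best deterministic ordinal rule, and the best randomised ordinal rule lose factors of order $N$, $\sqrt N$, and $1+\log N$.* The implied constants are absolute.

2. For unrestricted qualities, we compute the loss of the quality ranking exactly. It equals $3$ for fifty products and $r=1/2$. For fixed $r$ and $n\to\infty$, an optimal deterministic ordinal rule, including the leading constant, is to *list the best $\lceil\sqrt n\rceil$ products first and the others from worst to best*.

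3. *The popularity ranking can beat the quality ranking by a polynomial factor*, with probability tending to one as $n\to\infty$. There are such markets for both kinds of appeals simulated in [12]: independent of the qualities, and anti-correlated with them.

4. The largest gain of a dynamic policy over the best static ranking is of order $n^{r(1-r)/(1-r+r^2)}$. The exponent peaks at $1/3$, when $r=1/2$.

These results have a common cause. Under a sublinear signal, the products that do most harm are those of intermediate quality. A very poor product never becomes popular and wastes few trials, even in a prominent position. A mediocre product sells just enough to keep attracting customers, most of whom then leave without buying.

Section 2 reviews earlier work, and Sections 3 and 4 present the model and its continuous-time version. Section 5 treats ordinal rules, Section 6 the popularity ranking, and Section 7 dynamic policies. Section 8 concludes.

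## 2 Related Work

Krumme et al. [11] introduced the two-stage model of the MusicLab. For a linear signal, Abeliuk et al. [1] analysed the ranking that is optimal for each arriving customer, and Van Hentenryck et al. [15] analysed the quality ranking. The latter also proved a tight approximation factor for the quality ranking in a one-period market with arbitrary appeals, namely the ratio of the largest to the smallest visibility. That bound is uninformative when some positions are almost invisible.

The closest work is [12], from which we take the model. Its three-product example already contains the idea of placing a poor product in a prominent position. Zhu, Cheung and Xie [16] extended its convergence theorem to some heterogeneous markets, and again found in simulations that ranking by quality is more efficient than ranking by popularity. Analytis, Gelastopoulos and Stojic [3] studied the limits of rank-based reinforcement. In a different model, Ciampaglia et al. [8] found that some popularity bias can raise the average quality consumed. We know of no earlier lower bound for general ordinal rules in T-O markets, and no polynomial separation in favour of the popularity ranking.

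Our measure of loss is the analogue of *distortion* in social choice [7, 13]. Guarantees for simple orderings also appear in assortment optimisation [6]. Several of our tools are standard: the linearisation of a fractional objective, used for T-O markets in [1, 2]; the random choice of a scale [5]; averaging over inputs to bound randomised rules; and the embedding of urns in birth processes [4, 9].

## 3 The Trial-Offer Model

There are $n\ge2$ products with qualities $1\ge q_1\ge\dots\ge q_n>0$ and appeals $a_i>0$. There are $n$ positions with visibilities $v_1\ge\dots\ge v_n>0$. A ranking is a bijection $\sigma$ from products to positions, so products cannot be withdrawn.

The count $d_i$ is $a_i$ plus the number of purchases of product $i$ so far. A customer shown $\sigma$ tries product $i$ with probability
$$\frac{v_{\sigma(i)}d_i^r}{\sum_j v_{\sigma(j)}d_j^r},$$
and then buys it with probability $q_i$.

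A *policy* chooses each customer's ranking from the past, possibly at random. The quality ranking $Q$ is the identity. The popularity ranking sorts the products by decreasing $d_i$, with ties broken arbitrarily.

Throughout the paper, $0<r<1$ and
$$s=\frac1{1-r},\qquad \beta=s-1=rs,\qquad w_j=v_j^s,\qquad W_m=\sum_{j\le m}w_j .$$
Under a static ranking, the long-run fraction of customers who buy is the *efficiency*
$$E(\sigma)=\frac{\sum_i w_{\sigma(i)}q_i^s}{\sum_i w_{\sigma(i)}q_i^\beta}.\tag{1}$$
This is the equilibrium value in [12], and Lemma 4.1 rederives it. Let $\mathrm{OPT}=\max_\sigma E(\sigma)$. Since (1) is homogeneous in $q$, we often rescale the qualities so that $\mathrm{OPT}=1$. This implies $q_1\ge1$.

**Definition 3.1.** Fix $r$, $n$ and $\kappa\in[1,\infty]$. An *ordinal rule* is given $v$ and the labelling of the products by nonincreasing quality. It selects a static ranking $\sigma$, possibly at random, before the market opens. Its *loss* is the supremum of $\mathrm{OPT}/\mathbb E[E(\sigma)]$ over all $v$ and all $q$ with $q_1/q_n\le\kappa$. We write $\mathcal L_Q$ for the loss of the quality ranking, and $\mathcal L_{\rm det}$ and $\mathcal L_{\rm rand}$ for the infima over deterministic and randomised rules.

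Two estimates apply to any ratio of the form (1), including one restricted to a subset of the products. First, if its numerator is $P$ and its weights sum to $W$, Hölder's inequality bounds its denominator by $P^rW^{1-r}$. Thus
$$1/E\le (W/P)^{1-r}.\tag{2}$$
For the second estimate, given $y\ge0$, let $\rho(y)$ be the root in $[1,\infty)$ of
$$\rho^\beta(\rho-1)=(1-r)\,r^\beta y.\tag{3}$$
The function $\rho$ is increasing, and $\rho(y)\sim c_r\,y^{1-r}$ as $y\to\infty$, where $c_r=r^r(1-r)^{1-r}$. Also put
$$g_\lambda(q)=q^\beta(q-\lambda),$$
so that $E(\sigma)\ge\lambda$ if and only if $\sum_i w_{\sigma(i)}g_\lambda(q_i)\ge0$.

**Lemma 3.2.** *Let $y>0$ and $\lambda=1/\rho(y)$. The minimum of $g_\lambda$ is $-(1-\lambda)/y$. If a group of products of quality at least $\theta$ has weight $W>0$, and the other products have total weight at most $yW$, then $E\ge\theta/\rho(y)$. Equality holds when the two groups have qualities $\theta$ and $r\theta/\rho(y)$ and weights $W$ and $yW$.*

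*Proof.* The minimum of $g_\lambda$ is attained at $r\lambda$ and equals $-(1-r)r^\beta\lambda^s$. By (3), this is $-(1-\lambda)/y$. Rescale so that $\theta=1$. The weighted sum of the values $g_\lambda(q_i)$ is then at least $W(1-\lambda)-yW(1-\lambda)/y=0$, with equality in the stated case. ∎

**Remark 3.3.** Several examples use a *shelf of size $K$*: the first $K$ visibilities equal $1$, the others equal $\delta$, and $\delta\to0$. In the limit, the efficiency depends only on the set $S$ of products on the shelf, and we write it as $E(S)$. There are finitely many rankings, so the convergence is uniform for any finite family of positive quality vectors. Lower bounds obtained from such a family are therefore valid even for rules that depend on $\delta$.

## 4 Trial-Offer Markets as Birth Processes

To analyse rankings that change, we run the market in continuous time. While ranking $\sigma_t$ is in force, product $i$ is tried at rate $v_{\sigma_t(i)}d_i^r$. The successive trials have the law described in Section 3.

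Let $\xi_{ij}$ be independent standard exponential variables. Let $Y_i$ be the birth process that starts at $a_i$ and spends time $\xi_{ij}(a_i+j)^{-r}$ in state $a_i+j$. The random time-change representation [10, Chapter 6] gives
$$d_i(t)=Y_i\big(q_i\,t\,u_i(t)\big),\qquad u_i(t)=\frac1t\int_0^t v_{\sigma_\tau(i)}\,d\tau.\tag{4}$$
In other words, the clock of $Y_i$ runs at speed $q_iv_{\sigma_t(i)}$. For a positive vector $u$, extend (1) by
$$E(u)=\frac{\sum_i u_i^sq_i^s}{\sum_i u_i^sq_i^\beta}.$$
Let $\widehat E_T$ be the fraction of the first $T$ customers who buy, and let $t_T$ be the arrival time of customer $T$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *Almost surely, $Y_i(t)\sim((1-r)t)^s$ for every $i$. Under every policy, $\widehat E_T-E(u(t_T))\to0$ almost surely.*

## 5 Ordinal Rankings of Trial-Offer Markets

### 5.1 The Quality Ranking

We begin with the exact loss of the quality ranking.

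**Theorem 5.1.** *If $n\ge3$ and $\kappa=\infty$, then $\mathcal L_Q=\rho(k)$, where $k=\lfloor(n-1)/2\rfloor$.*

*Proof.* Normalise $\mathrm{OPT}=1$ and put $\lambda=1/\rho(k)$. The optimal rankings are those that maximise $\sum_i w_{\sigma(i)}g_1(q_i)$, and the maximum is zero. The function $g_1$ is nonpositive on $[0,1]$ and increasing on $[1,\infty)$. Hence some optimal ranking $\sigma$ has $\sigma(1)=1$.

Fix $m$, and let $A=\{1,\dots,m\}$ and $S=\sigma^{-1}(A)$. We claim that
$$\sum_{i\in A}g_\lambda(q_i)-\lambda\sum_{j\in S}g_1(q_j)\ge0.\tag{5}$$
Since $g_\lambda(q)-\lambda g_1(q)=(1-\lambda)q^s$, every product in $A\cap S$ contributes a nonnegative amount. Product 1 contributes at least $1-\lambda$.

The sets $A\setminus S$ and $S\setminus A$ are disjoint subsets of $\{2,\dots,n\}$ of equal size. Match them into at most $k$ pairs $(i,j)$, and note that $q_i\ge q_j$.

- If $q_j\le1$, the pair contributes at least $g_\lambda(q_i)\ge-(1-\lambda)/k$, by Lemma 3.2.
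- If $q_j>1$, then $g_1(q_j)\le g_1(q_i)$ and the contribution is nonnegative.

This proves (5). Multiply it by $w_m-w_{m+1}\ge0$, where $w_{n+1}=0$, and sum over $m$. We obtain
$$\sum_i w_ig_\lambda(q_i)\ge\lambda\sum_i w_{\sigma(i)}g_1(q_i)=0,$$
so $E(Q)\ge\lambda$.

For the lower bound, take a shelf of size $k+1$. Give one product quality $1$, give $k$ products quality $r\lambda$, and give the others quality $\varepsilon$. Lemma 3.2 gives $E(Q)=\lambda$. Displaying product 1 with $k$ products of quality $\varepsilon$ has efficiency tending to $1$ as $\varepsilon\to0$. ∎

**Example 5.2.** For $n=50$ and $r=1/2$, equation (3) reads $\rho(\rho-1)=6$, so the loss is $3$. Take a shelf of size 25, one product of quality $1$, 24 of quality $1/6$, and 25 of quality $0.001$. The quality ranking has efficiency $1/3$. Displaying the best product with 24 of the worst has efficiency about $0.977$.

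### 5.2 General Ordinal Rules

The *folded ranking* $F_m$ lists the products in the order
$$1,2,\dots,m,\;n,n-1,\dots,m+1.$$
Write $P_m=\sum_{i\le m}w_iq_i^s$, and let $E_m=P_m/\sum_{i\le m}w_iq_i^\beta$ be the efficiency of the first $m$ products alone. Set $q_{n+1}=0$. The following lemma shows that the reversed tail costs little.

**Lemma 5.3.** *If $\mathrm{OPT}=1$ and $q_{m+1}<1$, then*
$$\frac1{E(F_m)}\le\frac1{E_m}+\frac1{1-q_{m+1}}\qquad\text{and}\qquad P_m\ge(1-q_{m+1})\,q_n^\beta W_n .$$

*Proof.* For an optimal ranking, the numerator and denominator of (1) have a common value $D$. By the rearrangement inequality, products $1,\dots,m$ contribute at most $P_m$ to the numerator. Hence $D\le P_m+q_{m+1}D$, or $D\le P_m/(1-q_{m+1})$. The second claim follows because $D\ge q_n^\beta W_n$.

By rearrangement again, $F_m$ minimises $\sum_{i>m}w_{\sigma(i)}q_i^\beta$ over all rankings. Its denominator is therefore at most $P_m/E_m+D$, while its numerator is at least $P_m$. ∎

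We can now prove the main result.

**Theorem 5.4.** *Let $0<r<1$, $n\ge2$, $1\le\kappa\le\infty$, and $N=\min\{n^{1-r},\kappa^r\}$. Then*
$$\frac N{24}\le\mathcal L_Q\le2N,\qquad \frac{\sqrt N}7\le\mathcal L_{\rm det}\le6\sqrt N,\qquad \frac{\log_3(N/2)}{40}\le\mathcal L_{\rm rand}\le10\log_2(4N).$$

*Proof.* Put $M=N^s=\min\{n,\kappa^\beta\}$.

*Upper bounds.* Normalise $\mathrm{OPT}=1$, and let $\ell\ge1$ be the number of products with $q_i\ge1/2$. We have $P_\ell\ge w_1\ge W_n/n$, and Lemma 5.3 gives $P_\ell\ge W_n/(2\kappa^\beta)$. Thus
$$P_\ell\ge\max\Big\{w_1,\ 2^{-s}W_\ell,\ \frac{W_n}{2M}\Big\}.\tag{6}$$
By (2), $1/E(Q)\le(2M)^{1-r}\le2N$. From (2) and Lemma 5.3 we also get
$$\frac1{E(F_m)}\le\begin{cases}2\,(W_n/W_m)^{1-r}&\text{if } m\le\ell,\\[2pt] 2+(W_m/P_\ell)^{1-r}&\text{if } m\ge\ell.\end{cases}\tag{7}$$
For $0<t\le1$, let $m(t)$ be the least $m$ with $W_m\ge tW_n$. It does not depend on the qualities. Since the weights are nonincreasing, $W_{m(t)}\le\max\{w_1,2tW_n\}$.

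The deterministic rule uses $F_{m(t)}$ with $t=M^{-1/2}$. By (6), the two cases of (7) are at most $2\sqrt N$ and $2+4\sqrt N$.

The randomised rule uses $F_{m(t_j)}$, where $t_j=2^{-js}$ and $j$ is uniform on $\{0,\dots,J\}$, with $J=\lceil\log_2N\rceil$. Consider the largest such $j$ with $t_jW_n\ge W_\ell$. For this index, $m(t_j)\ge\ell$.

- If $j<J$, then $t_jW_n<2^sW_\ell\le4^sP_\ell$.
- If $j=J$, then $t_jW_n\le W_n/M\le2P_\ell$.

In both cases $W_{m(t_j)}\le8^sP_\ell$, so (7) shows that this ranking has efficiency at least $1/10$. The loss is at most $10(J+1)\le10\log_2(4N)$.

*Deterministic lower bounds.* All three lower bounds are trivial if $M<2$, so assume $M\ge2$. Take a shelf of size $K=\lfloor M/2\rfloor$. Then $n\ge2K$, $\kappa^\beta\ge K$ and $K^{1-r}\ge N/4$.

Suppose that the displayed set $S$ contains $m\ge1$ of the first $K$ products. Consider two quality vectors, both of which satisfy $q_1/q_n\le K^{1/\beta}\le\kappa$.

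- Give product 1 quality $1$, products $2,\dots,K$ quality $m^{-(1-r)}$, and the rest quality $K^{-1/\beta}$. Displaying product 1 and the last $K-1$ products shows that $\mathrm{OPT}\ge1/2$. The numerator of $E(S)$ is at most $3$, and its denominator is at least $m^{1-r}$. Hence $\mathrm{OPT}/E(S)\ge m^{1-r}/6$.
- Give the first $K$ products quality $1$ and the rest quality $(m/K)^{1-r}$. Then $\mathrm{OPT}=1$. The numerator of $E(S)$ is at most $2m$, and its denominator is at least $K(m/K)^r$. Hence $\mathrm{OPT}/E(S)\ge(K/m)^{1-r}/2$.

The quality ranking has $m=K$, so $\mathcal L_Q\ge N/24$. For any $m\ge1$, the larger of the two ratios is at least $\sqrt{K^{1-r}/12}\ge\sqrt N/7$. If $m=0$, the second vector with $m$ replaced by $1$ gives the same conclusion.

*Randomised lower bound.* Let $L=\lceil2^s\rceil$ and $b=L^{1-r}\in[2,3]$. Now put $J=\lfloor\log_L(M/2)\rfloor$, and take a shelf of size $K=L^J\le M/2$. Divide the first $K$ products into blocks
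$$I_0=\{1\},\qquad I_l=\{L^{l-1}+1,\dots,L^l\}\quad(1\le l\le J).$$
For $0\le j\le J$, market $j$ gives block $I_l$ quality $\min\{1,b^{j-l}\}$. It gives the last $n-K$ products quality
$$\varepsilon_j=L^{(j-J)/\beta}\le b^{j-J}.$$
These qualities are nonincreasing and satisfy $q_1/q_n\le\kappa$. Displaying the first $L^j$ and the last $K-L^j$ products shows that $\mathrm{OPT}\ge1/2$ in every market.

Fix a set $S$ of $K$ products, with efficiency $E^{(j)}(S)$ in market $j$. We claim that
$$\sum_{j=0}^J E^{(j)}(S)\le20.\tag{8}$$
Let $z_l=|S\cap I_l|/L^l\le1$. Divide the numerator and denominator of $E^{(j)}(S)$ by $L^j$. Using $b^s=L$ and $K\varepsilon_j^\beta=L^j$, we obtain
$$E^{(j)}(S)\le\varepsilon_j+\frac{\sum_l z_l\min\{1,L^{l-j}\}}{\max\{1,\ \max_{l>j}z_l\,b^{l-j}\}}.\tag{9}$$
Let $h$ be the least nonnegative integer such that $z_l\le b^{h-l}$ for all $l$. The numerator in (9) is at most
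$$\sum_{l\in\mathbb Z}\min\{1,2^{h-l}\}\min\{1,2^{l-j}\}.$$

- If $j=h+t$ with $t\ge0$, this sum equals $(t+3)2^{-t}$.
- If $j=h-t$ with $t\ge1$, it equals $t+3$. By the minimality of $h$, some $l$ has $z_l>b^{h-1-l}$. Since $z_l\le1$, this index satisfies $l\ge h>j$. The denominator in (9) is then at least $2^{t-1}$.

Since $\sum_j\varepsilon_j\le2$, the sum in (8) is at most
$$2+\sum_{t\ge0}(t+3)2^{-t}+\sum_{t\ge1}(t+3)2^{1-t}=20.$$
An ordinal rule uses the same distribution of $S$ in all $J+1$ markets. By (8), its expected efficiency is at most $20/(J+1)$ in one of them. Its loss is therefore at least $(J+1)/40$. Finally, $J+1\ge\log_b\big((M/2)^{1-r}\big)\ge\log_3(N/2)$. ∎

When the qualities are unrestricted, one permutation is asymptotically optimal among deterministic rules. It depends on neither $r$ nor $v$.

**Theorem 5.5.** *Fix $r$ and let $\kappa=\infty$. As $n\to\infty$,*
$$\mathcal L_{\rm det}\sim r^r(1-r)^{1-r}\,n^{(1-r)/2},$$
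*and the loss of $F_{\lceil\sqrt n\rceil}$ has the same asymptotic value.*

*Proof.* Normalise $\mathrm{OPT}=1$, let $m=\lceil\sqrt n\rceil$, and fix $\theta\in(0,1)$. Note that $W_n-W_m\le\sqrt n\,W_m$. If $q_m\ge\theta$, Lemma 3.2 therefore gives $1/E(F_m)\le\rho(\sqrt n)/\theta$. If $q_m<\theta$, Lemmas 5.3 and 3.2 give
$$1/E(F_m)\le\rho(m-1)+\frac1{1-\theta}.$$
Letting $n\to\infty$ and then $\theta\to1$ bounds the loss by $(1+o(1))\rho(\sqrt n)$.

For the lower bound, let $p=\lceil n/\log n\rceil$ and take a shelf of size $K=n-p$. If the displayed set $S$ omits product 1, the qualities $(1,\varepsilon,\dots,\varepsilon)$ make $\mathrm{OPT}/E(S)$ arbitrarily large. Otherwise, let $m=|S\cap\{1,\dots,p+1\}|\ge1$.

- Suppose $m\ge\sqrt n$. Give product 1 quality $1$, the next $p$ products quality $r/\rho(m-1)$, and the last $K-1$ products quality $\varepsilon$. As $\varepsilon\to0$, we have $\mathrm{OPT}\to1$ and $E(S)\to1/\rho(m-1)$.
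- Suppose $m<\sqrt n$, and let $y=(K-m)/m\ge(1-o(1))\sqrt n$. Give the first $p+1$ products quality $1$ and the rest quality $x=r/\rho(y)$. Then $E(S)=1/\rho(y)$. Since $x^\beta=O(n^{-r/2})$, we have $\mathrm{OPT}\ge p/(p+nx^\beta)\to1$.

In both cases, the ratio is at least $(1-o(1))\rho(\sqrt n)$. ∎

## 6 The Popularity Ranking Versus the Quality Ranking

This section shows that the popularity ranking, which is given no information about quality, can keep the mediocre products out of sight while promoting the best one. Define its *gain* as
$$G=\frac{\liminf_{T\to\infty}\widehat E_T}{E(Q)},$$
where $\widehat E_T$ refers to the popularity ranking. No policy has long-run efficiency above $q_1$. Hence Lemma 3.2 gives $G\le\rho(n-1)=O(n^{1-r})$ almost surely.

Our markets have $n\ge2k+1$ products: one *star* of quality $1$, $k$ *mediocre* products of quality $x<1$, and $n-k-1$ *decoys* of quality $\varepsilon<x$. The first $K=k+1$ positions, called the *front*, have visibility $1$. The others have visibility $c\varepsilon$, where $1<c<1/x$.

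Outside the front, the star's clock runs faster than that of any decoy, while a mediocre product's clock runs more slowly than that of a decoy in the front. Halving all qualities only halves the clock speeds and the efficiencies. The analysis therefore applies equally to the qualities $1/2$, $x/2$ and $\varepsilon/2$.

**Lemma 6.1.** *Let $B$ be the number of mediocre products that ever occupy the front. Almost surely,*
$$G\ge\frac{1+kx^\beta}{(1+kx^s+n\varepsilon^\beta)(1+Bx^\beta+n\varepsilon^\beta)}.\tag{10}$$

*Proof.* The star's clock has speed at least $c\varepsilon$, and each decoy's has speed at most $\varepsilon$. By Lemma 4.1, the star eventually stays ahead of all decoys. It is then among the first $k+1$ products, so $u_1(t)\to1$.

Each decoy contributes at most $\varepsilon^\beta$ to the denominator of $E(u(t))$. So does each mediocre product that never reaches the front, because $(c\varepsilon)^sx^\beta\le\varepsilon^\beta$. Hence
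$$\liminf_T\widehat E_T\ge\frac1{1+Bx^\beta+n\varepsilon^\beta}.$$
By (1), $E(Q)\le(1+kx^s+n\varepsilon^\beta)/(1+kx^\beta)$. ∎

When the appeals are at most $1$, a single purchase can overturn the initial order. The next lemma, proved in Appendix A, bounds the number of such promotions over the whole life of the market. Call a mediocre product *late* if at least $K$ products have strictly larger appeal.

**Lemma 6.2.** *Fix $r$ and $a_0\in(0,1/2]$, let $c=2$, and let $n\to\infty$ with $x\log n\to0$. Suppose that all appeals lie in $(0,1]$ and that at least $K$ of them are at least $a_0$. Outside an event of probability $o(1)$, the number of late products that ever reach the front is bounded by a random variable with mean $O(kx\log n)$. These estimates are uniform in $\varepsilon$ and in the appeals.*

**Theorem 6.3.** *Fix $0<r<1$.*

1. *For every $n\ge3$ and $\eta>0$, there is a market in which $G\ge\rho(\lfloor(n-1)/2\rfloor)-\eta$ with probability at least $1-\eta$.*
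2. *There are markets with appeals $a_i=1-q_i$ in which, with probability tending to one as $n\to\infty$,*
$$G\ge(1-o(1))\,\frac{(n/2)^{1-r}}{\log n}.$$
3. *Let the appeals be i.i.d. with any fixed atomless law on $(0,1]$. There are deterministic qualities and visibilities for which, with probability tending to one as $n\to\infty$,*
$$G\ge(1-o(1))\,\frac{n^{(1-r)/(2-r)}}{\log n}.$$

*Proof.* For part 1, take $k=\lfloor(n-1)/2\rfloor$, $x=r/\rho(k)$ and $c=x^{-1/2}$. Give the star and $k$ decoys appeal $\alpha>1$, and give all other products appeal $1$.

Let $Y_i'$ be the birth process built from the same exponential variables as $Y_i$, but started at $1$. A larger appeal shortens every holding time. Until the set of front products changes, each front product $i$ thus has count at least $Y_i'(\varepsilon t)+\alpha-1$. Each other product $j$ has count at most $Y_j'(\sqrt x\,\varepsilon t)$. By Lemma 4.1,
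$$\max_{i,j}\ \sup_{\tau\ge0}\big(Y_j'(\sqrt x\,\tau)-Y_i'(\tau)\big)$$
is almost surely finite, and it depends on neither $\alpha$ nor $\varepsilon$. For large $\alpha$, we therefore have $B=0$ with probability at least $1-\eta$. On this event, the right side of (10) tends to $\rho(k)$ as $\varepsilon\to0$.

For parts 2 and 3, take $k=\lfloor n/2\rfloor-1$ and $k=\lceil n^{1/(2-r)}\rceil$ respectively. Set
$$c=2,\qquad x^\beta=\frac{k^{-r}}{\log n},\qquad \varepsilon^\beta=n^{-2}.$$
These parameters are admissible for large $n$, and $x\log n\to0$. Moreover, $kx^s=(\log n)^{-1/r}\to0$ and $kx^\beta=k^{1-r}/\log n$. By (10), it suffices to show that $Bx^\beta\to0$ in probability. Whenever Lemma 6.2 applies, the late products are negligible by Markov's inequality, because
$$(kx\log n)\,x^\beta=(\log n)^{1-1/r}\to0.$$

In part 2, use the halved qualities. All appeals then lie in $[1/2,1)$. There are at least $K$ decoys, so every mediocre product is late.

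In part 3, choose $a_0\le1/2$ with $\Pr[a_i\ge a_0]\ge1/2$. Since $K=o(n)$, Lemma 6.2 applies with probability tending to one. The expected number of mediocre products that are not late is $kK/n$, and $(kK/n)x^\beta=O(1/\log n)$. Markov's inequality completes the proof. ∎

## 7 Additional Observations on Static Rankings

**The Benefits of Dynamic Rankings.** The convergence theory of [12] concerns static rankings. The next theorem measures the cost of this restriction when the qualities are known.

**Theorem 7.1.** *Let $\gamma=r(1-r)/(1-r+r^2)$. In every market and under every policy,*
$$\limsup_T\widehat E_T\le4n^\gamma\,\mathrm{OPT}\quad\text{almost surely}.$$
*For every $n\ge2$, some market and policy have $\lim_T\widehat E_T\ge n^\gamma\,\mathrm{OPT}/16$ almost surely.*

*Proof.* By Lemma 4.1, it suffices for the upper bound to consider $E(u)$, where $u$ is a convex combination of the vectors $(v_{\sigma(i)})_i$. Rescale so that $E(u)=1$ and $v_1=1$. Let $\ell$ count the products with $q_i\ge1/2$, and let $P=P_\ell\ge1$.

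By convexity and rearrangement, $\sum_{i\le\ell}u_i^sq_i^s\le P$. The common value $D$ of the numerator and denominator of $E(u)$ thus satisfies $D\le P+D/2$. Hence $D\le2P$.

Put $\lambda=n^{-\gamma}/4$. Let $h_i=0$ for $i\le\ell$ and $h_i=\min\{q_i,\lambda\}^\beta$ for $i>\ell$. The ranking $F=F_\ell$ minimises $\sum_i v_{\sigma(i)}h_i$. Using $w_j\le v_j$ and Hölder's inequality,
$$\sum_i w_{F(i)}h_i\le\sum_i u_ih_i\le\Big(\sum_i u_i^sh_i\Big)^{1-r}\Big(\sum_i h_i\Big)^r\le2P\,n^r\lambda^{r\beta}.$$
We have $g_\lambda(q_i)\ge q_i^s/2$ for $i\le\ell$, and $g_\lambda(q_i)\ge-\lambda h_i$ for $i>\ell$. Since $\gamma(1+r\beta)=r$,
$$\sum_i w_{F(i)}g_\lambda(q_i)\ge\frac P2-2P\,n^r\lambda^{1+r\beta}\ge0.$$
Thus $\mathrm{OPT}\ge\lambda$, as required.

For the lower bound, note that $\gamma s\le1$, and let $k=\lfloor(n-1)^{\gamma s}\rfloor$. Then $k^{1-r}>n^\gamma/4$. Take a shelf of size $k+1$, one product of quality $1$, and $n-1$ products of quality $k^{-(1-r)}$. Here $\mathrm{OPT}=2/(1+k^{1-r})$.

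Keep product 1 first, and shift the other products cyclically at every integer time of the process in Section 4. This is a valid randomised policy, because the firm can simulate the artificial arrival times from the counts it observes. In the shelf limit, each rotating product has $u_i=k/(n-1)$. Since $\gamma s(s-r)=\beta$,
$$E(u)\ge\frac1{1+k^{s-r}(n-1)^{-\beta}}\ge\frac12.$$
The ratio to $\mathrm{OPT}$ strictly exceeds $n^\gamma/16$, and it still does for small $\delta>0$. ∎

**Computing the Benchmark.** The complexity of finding an optimal static ranking is left open in [12]. Given (1), the parametric method of [2] applies directly. Any ranking that sorts the products by decreasing $g_{\mathrm{OPT}}(q_i)$ is optimal. The $n$ affine functions $\lambda\mapsto g_\lambda(q_i)$ change order at $O(n^2)$ values of $\lambda$, so it suffices to compare $O(n^2)$ rankings. This takes polynomially many arithmetic operations once the numbers $w_j$ and $q_i^\beta$ are available. The lower bounds of Section 5 therefore reflect missing information, not computational difficulty.

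## 8 Discussion and Conclusion

This paper measured how far the quality ranking can be improved under a sublinear popularity signal. Its worst-case loss is of order $N=\min\{n^{1-r},\kappa^r\}$. Reversing a suitable tail of the list reduces the loss to order $\sqrt N$, and choosing the reversal point at random reduces it to order $1+\log N$. No ordinal rule of the corresponding kind does better, up to constants. Moreover, the advantage over the popularity ranking seen in simulations can be reversed by a polynomial factor.

These are worst-case, long-run results, and they do not contradict the simulations in [12]. Large losses require widely spread qualities, whereas the qualities in that dataset differ by a factor of less than ten. They also require many positions of appreciable visibility, since (2) gives $\mathrm{OPT}/E(Q)\le(W_n/w_1)^{1-r}$. The results matter most for large, uneven catalogues in which the visible positions must be filled.

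Two questions remain open. The first is the leading constant for randomised ordinal rules. The second is whether the exponent $(1-r)/(2-r)$ in Theorem 6.3 is optimal for independent appeals. The upper bound proved here has exponent $1-r$.

## Appendix A. Proofs

*Proof of Lemma 4.1.* The $\ell$th jump of $Y_i$ occurs at time $\sum_{j<\ell}\xi_{ij}(a_i+j)^{-r}$. The mean of this sum is asymptotic to $\ell^{1-r}/(1-r)$. Since $\sum_{j\ge1}j^{-2r}/j^{2(1-r)}<\infty$, Kolmogorov's criterion gives the same asymptotics almost surely. Inverting proves the first claim.

Because $v_n\le u_i(t)\le v_1$, the market does not explode, and (4) gives
$$d_i(t)\sim((1-r)t)^s\,u_i(t)^sq_i^s.$$
The outcomes of the successive trials of product $i$ are independent Bernoulli variables with mean $q_i$. Its number of trials is therefore asymptotic to $d_i(t)/q_i$. Dividing total purchases by total trials proves the second claim. ∎

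*Proof of Lemma 6.2.* Let $T_\ell$ be the first time at which $K$ products have at least $\ell$ purchases each, with $T_0=0$. We first bound all these times simultaneously.

Since the appeals lie in $(0,1]$, a product with more purchases always has a larger count. During $[T_\ell,T_{\ell+1})$, every front product thus has at least $\ell$ purchases. Its count is at least $a_0(\ell+1)$. For $\ell=0$ this follows from the assumption on the appeals, and for $\ell\ge1$ it follows from $a_0\le1/2$.

If exactly $K-j$ products have more than $\ell$ purchases, then $j$ front products have exactly $\ell$. One of these is bought at total rate at least $j\varepsilon a_0(\ell+1)^r$. Conditionally on the history up to $T_\ell$, the variable
$$\varepsilon a_0(\ell+1)^r\,(T_{\ell+1}-T_\ell)$$
is therefore stochastically dominated by a sum of independent exponentials with rates $1,\dots,K$. That sum has the law of the maximum of $K$ standard exponentials. By a union bound, it is dominated by $\log n+\zeta$, where $\zeta$ is a standard exponential.

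Coupling these bounds successively gives i.i.d. standard exponentials $\zeta_j$ such that, for all $\ell\ge1$,
$$\varepsilon a_0T_\ell\le\sum_{j=1}^\ell(\log n+\zeta_j)j^{-r}\le(s\log n+\Lambda)\,\ell^{1-r},\qquad \Lambda=\sup_{m\ge1}m^{r-1}\sum_{j=1}^m\zeta_jj^{-r}.$$
As in the previous proof, $\Lambda$ is almost surely finite. Its law depends only on $r$, so $\Lambda\le s\log n$ with probability $1-o(1)$. On this event,
$$T_{\ell+1}\le\frac{4s\log n}{\varepsilon a_0}\,\ell^{1-r}\qquad\text{for all }\ell\ge1.\tag{11}$$

Put $\eta=8sx(\log n)/a_0$, which tends to zero. Call a mediocre product $i$ *slow* if $\sum_{j<\ell}\xi_{ij}>\eta\ell$ for every $\ell\ge1$. The probability that it is not slow is at most
$$\sum_{\ell\ge1}\frac{(\eta\ell)^\ell}{\ell!}\le\sum_{\ell\ge1}(e\eta)^\ell=O(x\log n).$$

Now assume (11), and consider a product that is both late and slow. Before its first purchase, it is strictly behind $K$ products. If it stays outside the front until its $\ell$th purchase, that purchase occurs at time
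$$\frac1{2\varepsilon x}\sum_{j<\ell}\xi_{ij}(a_i+j)^{-r}>\frac{\eta\,\ell^{1-r}}{2\varepsilon x}\ge T_{\ell+1}.$$
By then, $K$ products have at least $\ell+1$ purchases, so it remains outside the front until its next purchase. By induction, it never reaches the front.

Under (11), every late product that reaches the front therefore fails to be slow. The expected number of mediocre products that are not slow is $O(kx\log n)$. ∎
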